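\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\LOP}{\mathrm{LOP}}
\newcommand{\SEP}{\mathrm{SEP}}

\title{An elementary proof of the LMI for the Lorentz positive cone\\
and its application to bilinear optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Burer and Anstreicher showed that minimizing a bilinear function over two ellipsoids is equivalent to a semidefinite program of polynomial size, and that the problem can be solved in polynomial time. The equivalence rests on Hildebrand's linear matrix inequality for the Lorentz positive cone, which they quote without proof. We prove all of these results from first principles. Hildebrand's theorem is obtained by completing a square, comparing degrees and applying Lagrange's identity.
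\end{abstract}

\section{Introduction}

Fix integers $n,m\ge 2$, and write $L_{r+1}=\{(x_0;\bar x)\in\R\times\R^r : \norm{\bar x}\le x_0\}$ for the Lorentz cone. The Lorentz positive and Lorentz separable cones in $\R^{(n+1)\times(m+1)}$ are
\[
\LOP=\{M : ML_{m+1}\subset L_{n+1}\},\qquad
\SEP=\conv\{yx^T : y\in L_{n+1},\ x\in L_{m+1}\}.
\]
These are the cones $\LOP(n+1,m+1)$ and $\SEP(n+1,m+1)$ of \cite{BA}. Because $L_{n+1}$ is self-dual,
\begin{equation}\label{eq:dual}
M\in\LOP \iff y^TMx\ge 0\quad \forall\, y\in L_{n+1},\ x\in L_{m+1},
\end{equation}
which says that $\LOP=\SEP^*$. Scaling $x$ and $y$ shows that $\SEP$ is the cone over the compact set
\begin{equation}\label{eq:base}
\{Z\in\SEP : Z_{00}=1\}=\conv\{(1;y)(1;x)^T : \norm{x}\le 1,\ \norm{y}\le 1\}.
\end{equation}
Hence $\SEP$ is closed, and $\SEP=\LOP^*$.

A description of Lorentz positive matrices by a nonlinear matrix inequality goes back to Loewy and Schneider \cite{LS}. Hildebrand classified the extreme rays of $\LOP$ \cite{H05}, used spinor representations to describe the cone by a linear matrix inequality (LMI) of exponential size \cite{H07}, and then obtained an LMI of order $nm$ \cite{H11}. Burer and Anstreicher \cite{BA} take this last theorem as their Proposition~1. From it they derive an LMI for $\SEP$ and their central result, an exact semidefinite programming (SDP) formulation of bilinear optimization over two ellipsoids. They also give a polynomial-time bisection algorithm for that problem. The difficulty in the SDP formulation lies in Hildebrand's theorem, for which we know of no earlier proof but his.

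In Section~\ref{sec:cones} we give a short proof of that theorem and deduce the LMI for $\SEP$. The LMI asserts that a nonnegative polynomial $a(t)\norm{s}^2+2b(t)^Ts+c(t)$ of a certain type is a sum of squares. Our idea is to add variables until $ac=\norm{b}^2$ holds identically. After a translation, comparing degrees forces $a$ or $c$ to be constant, and the squares can then be written down. The argument needs no spinors, extreme rays or normal forms under the Lorentz group. In Section~\ref{sec:bilinear} we recover the SDP formulation and the polynomial-time algorithm of \cite{BA}.

Several ingredients are known, although we prove each one. Lemma~\ref{lem:quartic} is a special case of the S-lemma \cite{PT}, and applying it to $ac-\norm{b}^2$ amounts to the criterion of \cite{LS} in stereographic coordinates. Sum-of-squares certificates for quartics of the same shape also appear in \cite[Section 3]{ZC}. The passage between sums of squares and semidefinite matrices is the usual Gram matrix method \cite{CLR}. The new step is the proof of Lemma~\ref{lem:sos}.

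\medskip
\noindent{\bf Notation} We mostly follow \cite{BA}. Rows and columns are numbered from zero, $e_i$ is a coordinate vector, and $E_{ij}=e_ie_j^T$. A semicolon stacks vectors, $\otimes$ is the Kronecker product, and $\ip{A}{B}=\tr(AB^T)$. The real symmetric and skew-symmetric matrices of order $r$ form the spaces $S^r$ and $\Acal(r)$. We write $A\succeq 0$ if $A$ is positive semidefinite (PSD), and $A\succ 0$ if it is positive definite.

\section{LMIs for the positive and separable cones}\label{sec:cones}

In this section we state and prove Hildebrand's theorem. For $r\ge 2$ and $x=(x_0;x_1;\tilde x)\in\R^{r+1}$, let
\[
W_{r+1}(x)=\begin{pmatrix} x_0+x_1 & \tilde x^T\\ \tilde x & (x_0-x_1)I\end{pmatrix}\in S^r,
\]
and for $M\in\R^{(n+1)\times(m+1)}$ let
\[
\Wcal(M)=\sum_{i=0}^n\sum_{j=0}^m M_{ij}\,W_{n+1}(e_i)\otimes W_{m+1}(e_j)\in S^{nm}.
\]
The products $A\otimes B$ with $A\in\Acal(n)$ and $B\in\Acal(m)$ span a subspace of $S^{nm}$, denoted $\Acal(n)\otimes\Acal(m)$.

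\begin{theorem}[Hildebrand \cite{H11}]\label{thm:LOP}
A matrix $M\in\R^{(n+1)\times(m+1)}$ belongs to $\LOP$ if and only if $\Wcal(M)+J\succeq 0$ for some $J\in\Acal(n)\otimes\Acal(m)$.
\end{theorem}

We first prove a statement about polynomials, and then translate it into the language of matrices.

\subsection{Two lemmas on sums of squares}

Let $s\in\R^k$ and $t\in\R^l$ be vectors of variables, where $k,l\ge 1$. Let $\Vcal$ be the space of polynomials of the form $\alpha\norm{t}^2+h^Tt+\beta$. Call a polynomial \emph{biaffine} if it is a linear combination of the monomials $1$, $s_i$, $t_j$ and $s_it_j$. Recall that a nonnegative polynomial of degree at most two is a sum of squares of affine functions, as one sees by factoring its PSD coefficient matrix.

\begin{lemma}\label{lem:quartic}
Suppose that $g$ is a linear combination of products of two elements of $\Vcal$, and that $g\ge 0$ on $\R^l$. Then $g$ is a sum of squares of elements of $\Vcal$.
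\end{lemma}

\begin{proof}
The terms of $g$ of degree above two have the form $\kappa\norm{t}^4+2\norm{t}^2h^Tt$, with $\kappa\ge 0$. If $\kappa=0$ then $h=0$, since a nonnegative polynomial cannot have degree three. In this case $g$ has degree at most two, and we are done.

Otherwise scale $g$ so that $\kappa=1$. Then $g$ attains its minimum. Since $\Vcal$ is invariant under translations, we may assume that it does so at $t=0$. Now $g$ has no linear term, so
\[
g(t)=g(0)+(\norm{t}^2+h^Tt)^2+t^TQt
\]
for some $Q\in S^l$. For a unit vector $z$ and $\tau\ne 0$, the inequality $g(\tau z)\ge g(0)$ gives $(\tau+h^Tz)^2+z^TQz\ge 0$. Letting $\tau\to -h^Tz$ shows that $Q\succeq 0$. All three terms above are therefore sums of squares of elements of $\Vcal$.
\end{proof}

\begin{lemma}\label{lem:sos}
Suppose that
\[
p(s,t)=a(t)\norm{s}^2+2b(t)^Ts+c(t)
\]
is nonnegative on $\R^k\times\R^l$, where $a$, $c$ and the entries of $b$ lie in $\Vcal$. Then $p$ is a sum of squares of biaffine polynomials.
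\end{lemma}

\begin{proof}
By the discriminant test in $s$, nonnegativity of $p$ is equivalent to having $a\ge 0$, $c\ge 0$ and $ac-\norm{b}^2\ge 0$ for every $t$. Lemma~\ref{lem:quartic} therefore gives $ac-\norm{b}^2=\norm{b'}^2$ for a vector $b'$ with entries in $\Vcal$. Replace $b$ by $(b;b')$ and $s$ by $(s;s')$, where $s'$ is a vector of new variables. The new polynomial is nonnegative by the same test, and setting $s'=0$ returns the old one. We may thus assume that
\begin{equation}\label{eq:tight}
ac=\norm{b}^2.
\end{equation}

Next we arrange that \emph{$b$ is affine and one of $a$, $c$ is constant}. If $a$ has degree less than two then it is constant, being nonnegative. Then $\norm{b}^2=ac$ has degree at most two, so $b$ is affine. If $a$ has degree two, substitute $s+h$ for $s$, where $h$ is a constant vector. This replaces $(a,b,c)$ by $(a,\ b+ah,\ c+2b^Th+a\norm{h}^2)$, and does not affect the hypotheses, the conclusion or \eqref{eq:tight}. Choose $h$ to cancel the $\norm{t}^2$ term in every entry of $b$. Then $b$ is affine, so $ac=\norm{b}^2$ has degree at most two, and $c$ is constant.

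If the constant is zero then $b=0$ by \eqref{eq:tight}. In that case $p=a\norm{s}^2+c$ has the required form, because $a$ and $c$ are sums of squares of affine functions of $t$. If the constant is positive, divide the corresponding one of the identities
\begin{align*}
a\,p&=\norm{as+b}^2,\\
c\,p&=(c+b^Ts)^2+\sum_{i<j}(b_is_j-b_js_i)^2
\end{align*}
by it, which expresses $p$ as a sum of squares of biaffine polynomials. Both identities follow from \eqref{eq:tight}, the second by Lagrange's identity $\norm{b}^2\norm{s}^2=(b^Ts)^2+\sum_{i<j}(b_is_j-b_js_i)^2$.
\end{proof}

\subsection{From sums of squares to LMIs}

For $r\ge2$ and $u=(u_0;\bar u)\in\R^r$, define
\[
q(u)=(u_0^2+\norm{\bar u}^2;\ u_0^2-\norm{\bar u}^2;\ 2u_0\bar u)\in L_{r+1}.
\]
If $u=(\cos\theta;\,z\sin\theta)$ with $\norm{z}=1$, then $q(u)=(1;\,\cos2\theta;\,z\sin2\theta)$. Hence $q$ maps onto the boundary of $L_{r+1}$, and every element of $L_{r+1}$ is a sum of vectors $q(u)$. Direct multiplication gives $u^TW_{r+1}(x)u=x^Tq(u)$, and consequently
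\begin{equation}\label{eq:form}
(u\otimes v)^T\Wcal(M)(u\otimes v)=q(u)^TMq(v)\quad\forall\, u\in\R^n,\ v\in\R^m.
\end{equation}

We also need the standard fact that, for $J\in S^{nm}$,
\begin{equation}\label{eq:kernel}
J\in\Acal(n)\otimes\Acal(m)\iff (u\otimes v)^TJ(u\otimes v)=0\quad\forall\, u\in\R^n,\ v\in\R^m.
\end{equation}
The forward implication holds because $u^TAu=0$ for skew-symmetric $A$. For the converse, partition $J$ into $m\times m$ blocks $J_{ij}=J_{ji}^T$. For each $v$, the symmetric matrix with entries $v^TJ_{ij}v$ has zero quadratic form, so it is zero. Thus every block is skew-symmetric, and $J=\sum_{i<j}(E_{ij}-E_{ji})\otimes J_{ij}$.

\begin{proof}[Proof of Theorem~\ref{thm:LOP}]
If $\Wcal(M)+J\succeq 0$ with $J\in\Acal(n)\otimes\Acal(m)$, then \eqref{eq:form} and \eqref{eq:kernel} give $q(u)^TMq(v)\ge 0$ for all $u$ and $v$. Hence $M\in\LOP$ by \eqref{eq:dual}.

Conversely, let $M\in\LOP$, and put $u=(1;s)$ and $v=(1;t)$. The polynomial
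\[
p(s,t)=q(u)^TMq(v)=(1+\norm{s}^2;\,1-\norm{s}^2;\,2s)^TM\,(1+\norm{t}^2;\,1-\norm{t}^2;\,2t)
\]
is nonnegative by \eqref{eq:dual}, and it has the form required in Lemma~\ref{lem:sos}. Biaffine polynomials are linear forms in $u\otimes v$, so the lemma gives $p=(u\otimes v)^TG(u\otimes v)$ with $G\succeq 0$. Let $J=G-\Wcal(M)$. By \eqref{eq:form}, $(u\otimes v)^TJ(u\otimes v)$ vanishes whenever $u_0=v_0=1$. By scaling and continuity it vanishes for all $u$ and $v$, so $J\in\Acal(n)\otimes\Acal(m)$ by \eqref{eq:kernel}.
\end{proof}

To describe the separable cone, let $\Wcal^*$ be the adjoint of $\Wcal$, and let
\[
\Tcal=\{T\in S^{nm} : T\succeq 0,\ \ip{T}{J}=0\ \ \forall J\in\Acal(n)\otimes\Acal(m)\}.
\]

\begin{corollary}[{\cite[Proposition 2]{BA}}]\label{cor:SEP}
$\SEP=\Wcal^*(\Tcal)$.
\end{corollary}

\begin{proof}
The matrix $T=(u\otimes v)(u\otimes v)^T$ lies in $\Tcal$ by \eqref{eq:kernel}, and $\Wcal^*(T)=q(u)q(v)^T$ by \eqref{eq:form}. Taking sums gives $\SEP\subset\Wcal^*(\Tcal)$. Conversely, let $T\in\Tcal$. For any $M\in\LOP$, with $J$ from Theorem~\ref{thm:LOP}, we have $\ip{\Wcal^*(T)}{M}=\ip{T}{\Wcal(M)+J}\ge 0$. Hence $\Wcal^*(T)\in\LOP^*=\SEP$.
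\end{proof}

\section{The bilinear problem over two ellipsoids}\label{sec:bilinear}

In this section we deduce the results of \cite[Section 3]{BA}. A full-dimensional ellipsoid is an affine image of a unit ball, so the problem to be solved can be written
\begin{equation}\label{eq:bilinear}
z^*=\min\{c^Tx+d^Ty+y^TRx : x\in\R^m,\ y\in\R^n,\ \norm{x}\le 1,\ \norm{y}\le 1\}.
\end{equation}
Its objective equals $(1;y)^TC(1;x)$, where
\[
C=\begin{pmatrix}0&c^T\\ d&R\end{pmatrix}.
\]

\begin{theorem}[Burer and Anstreicher \cite{BA}]\label{thm:bilinear}
The optimal value of \eqref{eq:bilinear} satisfies
\begin{align*}
z^*&=\min\{\ip{\Wcal(C)}{T} : T\in\Tcal,\ \tr T=1\}\\
&=\max\{\alpha : \Wcal(C)-\alpha I+J\succeq 0,\ J\in\Acal(n)\otimes\Acal(m)\},
\end{align*}
and both optima are attained.
\end{theorem}

\begin{proof}
Note that $\Wcal(E_{00})=I$, so $\Wcal^*(T)_{00}=\tr T$. By \eqref{eq:base}, $z^*$ is the minimum of $\ip{C}{Z}$ over $Z\in\SEP$ with $Z_{00}=1$, and Corollary~\ref{cor:SEP} turns this into the first formula. By \eqref{eq:dual}, $\alpha\le z^*$ if and only if $C-\alpha E_{00}\in\LOP$, and Theorem~\ref{thm:LOP} turns this into the second.
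\end{proof}

It remains to compute a nearly optimal pair $(x,y)$. The method below is the bisection of \cite{BA}, which we phrase without cones and with allowance for inexact subproblem solutions. Each step is a trust-region subproblem (TRS), the minimization of a quadratic over the unit ball. Polynomial solvability of the TRS is classical \cite{FLY}, and a proof is included in the Appendix. We count arithmetic operations, comparisons and square roots.

\begin{proposition}[\cite{BA}]\label{prop:algorithm}
Let $\epsilon>0$ and $\rho=\norm{c}+\norm{d}+\norm{R}_F$. A feasible point of \eqref{eq:bilinear} with objective value at most $z^*+\epsilon$ can be found in a number of operations polynomial in $n$, $m$ and $\log(2+\rho/\epsilon)$.
\end{proposition}

\begin{proof}
For fixed $x$, an optimal $y$ is $-(d+Rx)/\norm{d+Rx}$, or $0$ if $d+Rx=0$. So it suffices to minimize $\phi(x)=c^Tx-\norm{d+Rx}$ over the unit ball. Let $\delta=\epsilon/2$. We maintain a point $\tilde x$ of the ball and numbers $\alpha_-\le\alpha_+\le-\norm{c}$ such that
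\[
\alpha_--\delta\le z^*\le\phi(\tilde x)\le\alpha_+.
\]
Initially $\alpha_-=-\rho$, $\alpha_+=-\norm{c}$, and $\tilde x$ minimizes $c^Tx$ over the ball.

Let $\alpha=(\alpha_-+\alpha_+)/2$, so that $c^Tx-\alpha\ge 0$ on the ball. Compute a point $\hat x$ that minimizes
\[
f(x)=(c^Tx-\alpha)^2-\norm{d+Rx}^2
\]
over the ball to within $\delta^2$. This is a TRS whose data have norm $O(\rho^2)$. If $f(\hat x)\le 0$ then $\phi(\hat x)\le\alpha$, and we set $\alpha_+=\alpha$ and $\tilde x=\hat x$. Otherwise $f\ge-\delta^2$ on the ball, and hence $\norm{d+Rx}\le c^Tx-\alpha+\delta$ there. Then $z^*\ge\alpha-\delta$, and we set $\alpha_-=\alpha$. After $O(\log(2+\rho/\epsilon))$ steps we have $\alpha_+-\alpha_-\le\delta$, and therefore $\phi(\tilde x)\le z^*+\epsilon$.
\end{proof}

\section{Conclusion}

The LMIs for $\LOP$ and $\SEP$, and with them the exact SDP for the bilinear problem, all follow from Lemma~\ref{lem:sos}. Its proof treats all dimensions $n,m\ge 2$ together, and makes no distinction between interior and boundary points of $\LOP$. It is also constructive: given the squares in Lemma~\ref{lem:quartic}, elementary linear algebra produces the matrix $J$ of Theorem~\ref{thm:LOP}.

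\section*{Appendix}

This appendix is used only in Proposition~\ref{prop:algorithm}. We minimize $f(x)=x^TAx+2g^Tx$, where $A\in S^m$, over the unit ball to within $6\eta$, for any given $\eta>0$. The method is a bisection version of the multiplier search of Mor\'e and Sorensen \cite{MS}.

Call $\lambda\ge 0$ \emph{admissible} if $A+\lambda I\succ 0$ and $x_\lambda=-(A+\lambda I)^{-1}g$ lies in the ball. Cholesky elimination tests this in $O(m^3)$ operations. If $0$ is admissible then $-A^{-1}g$ is an exact solution, so assume that it is not. The number $\Lambda=\norm{A}_F+\norm{g}+\eta$ is admissible. After $\lceil\log_2(\Lambda/\eta)\rceil$ bisection steps we therefore have an inadmissible $\mu\ge0$ and an admissible $\lambda$ with $0<\lambda-\mu\le\eta$.

Completing the square gives, for a constant $\psi$,
\[
f(x)=\psi+(x-x_\lambda)^T(A+\lambda I)(x-x_\lambda)+\lambda(1-\norm{x}^2),
\]
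so $f\ge\psi$ on the ball. If $x_\lambda+w$ is a unit vector, then $\norm{w}\le 2$ and
\[
f(x_\lambda+w)\le\psi+w^T(A+\mu I)w+4\eta.
\]
It is thus enough to find such a $w$ with $w^T(A+\mu I)w\le 2\eta$.

If $A+\mu I$ is not positive definite, elimination produces $v\ne 0$ with $v^T(A+\mu I)v\le 0$, and a suitable multiple of $v$ serves as $w$. Otherwise $\norm{x_\mu}>1\ge\norm{x_\lambda}$, and we take $w=\tau(x_\mu-x_\lambda)$, with $\tau\in[0,1]$ chosen so that $\norm{x_\lambda+w}=1$. Since $(A+\mu I)(x_\mu-x_\lambda)=(\lambda-\mu)x_\lambda$, we obtain $w^T(A+\mu I)w=\tau(\lambda-\mu)w^Tx_\lambda\le 2\eta$, as required.

\end{document}
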